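# Frequency Moments of Insertion-Only Streams Without Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a 1-pass algorithm that $(1\pm\epsilon)$-approximates the $k$-th frequency moment of an insertion-only stream, for any real $k\ge 2$, while only storing stream elements and testing them for equality. On a stream of length $n$ with at most $m$ distinct items it stores $O(k^2\epsilon^{-2}m^{1-2/k}\log^4 n)$ elements. Up to logarithmic factors, this matches the lower bounds for algorithms that may hash. The output is the original unbiased estimator of Alon, Matias and Szegedy, computed from a new kind of sample.

The sampler also works when equality is replaced by a black-box positive semidefinite kernel with values in $[0,1]$ and unit diagonal. It approximates the sum of the kernel matrix in one pass from $O(\epsilon^{-2}\log^4 n)$ stored points, compared with about $\sqrt n$ for uniform sampling. In two passes it approximates the higher density moments from $\tilde O(\epsilon^{-2}n^{1-2/k})$ points, and this exponent is optimal.

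**Keywords:** Streaming algorithms, frequency moments, sampling, kernels

## 1. INTRODUCTION

Consider a stream of $n$ elements with at most $m$ distinct items, and let $f_u$ be the number of occurrences of item $u$. The $k$-th frequency moment is $F_k=\sum_u f_u^k$. Alon, Matias and Szegedy [1] estimated it by picking a random position, counting the number $R$ of occurrences of that element from there on, and returning $n(R^k-(R-1)^k)$. This is unbiased, and the average of $O(k\epsilon^{-2}m^{1-1/k})$ copies is a $(1\pm\epsilon)$-approximation with constant probability.

Indyk and Woodruff [12] lowered the exponent to $1-2/k$, which is optimal [3, 6]. For $k>2$, the one-pass lower bound is now $\Omega(\epsilon^{-2}m^{1-2/k})$ bits, even without deletions, as long as $\epsilon$ is not so small that this exceeds $m$ [17].

The improvement gave up a feature of the older method. The sampling algorithm of [1] only asks whether two elements are equal. The algorithm of [12] hashes the *names* of the items, both to form random substreams and inside CountSketch [8]. To our knowledge, all later space-optimal algorithms for $k\geq 2$ hash as well, including those for $F_2$. This matters when sameness can be tested but items have no canonical name, as with graphs up to isomorphism or records linked by a pairwise classifier. It also matters when equality is replaced by a similarity score. So we ask: *is hashing needed to get from $m^{1-1/k}$ to $m^{1-2/k}$?*

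For insertion-only streams, we show that it is not. We give a short procedure that maintains a weighted sample of stream positions. On this sample the estimator of [1] remains exactly unbiased, and $O(k^2\epsilon^{-2}m^{1-2/k}\log^4n)$ stored elements suffice for every real $k\ge2$ (Theorem 7). In particular, $F_2$ can be approximated in polylogarithmic space by equality tests alone.

Because the sampler never looks inside an element, it applies beyond equality. Let $K$ be a positive semidefinite kernel with values in $[0,1]$ and $K(x,x)=1$, available only through evaluations. Let $D_i=\sum_jK(x_i,x_j)$ be the density at the $i$-th element, and put $F_k=\sum_iD_i^{k-1}$. For the equality kernel this is the usual moment. We obtain the following.

- The kernel matrix sum $F_2$ can be approximated in one pass from $O(\epsilon^{-2}\log^4 n)$ stored points. The same sample estimates the density at any fixed query point to within $\epsilon\sqrt{F_2}$, which is the CountSketch guarantee (Theorem 8).
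- For fixed $k>2$, $F_k$ can be approximated in two passes from $\tilde O(\epsilon^{-2}n^{1-2/k})$ stored points (Theorem 10). The lower bounds of [3, 6] allow any constant number of passes and use streams of length $O(m)$, so the exponent is optimal already for equality.
- In any metric space, let $P(r)$ count the ordered pairs of positions at distance at most $r$, including the pairs $(i,i)$. One pass and $O(\epsilon^{-2}\log^4n)$ stored points give $P(r)$ with additive error $\epsilon P(2r)$. The factor 2 cannot be lowered (Theorem 9).

Here $\tilde O$ hides powers of $\log(mn)$ and factors depending only on $k$. Two features of [12] do not carry over: deletions and $\tilde O(1)$ update time. Section 3.5 shows that equality tests cannot provide the first, nor the second when $k>2$.

**Related work:** Chakraborty, Vinodchandran and Meel [7] count distinct elements without hashing, by thinning a sample with coin tosses. Closest to us are the sampling algorithms for heavy hitters: sample-and-hold [11], pick-and-drop [5, 4], and especially the algorithm of Jayaram, Woodruff and Zhou [13]. The last finds even $L_2$ heavy hitters, by comparing counters of similar age. To pass from heavy hitters to $F_k$, the papers [4, 5, 13] subsample the universe as in [12], which brings hashing back. The space in [13] grows as $\epsilon^{-4-4k}$. Our variance bound for $F_k$ has the same form as the one obtained from $L_2$ sampling [9, 16], which is also implemented by hashing.

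Backurs, Indyk, Musco and Wagner [2] approximate the kernel matrix sum from about $\sqrt n$ uniform samples. We know of no smaller bound for black-box kernels. When a feature map can be computed, one can instead apply the linear sketch of [1] to it, as Zhang [19] does for the Gaussian kernel in fixed dimension. Liu and Zhang [15] estimate integer moments through a noisy similarity oracle in $O(\epsilon^{-2}n^{1-1/k})$ words.

Zhang [18] studies the density moments above for cosine similarity, with bounds polynomial in the dimension, and surveys the results for general similarities. The hard instance in [18, Theorem 6.4] has nonnegative inner products and shows that one pass needs $\Omega(n)$ bits for $k=3$. So the second pass in Theorem 10 cannot be removed in general.

**Our techniques:** Suppose one item occurs $\sqrt n$ times, evenly spaced among $n$ singletons. A small uniform sample misses it. But an occurrence needs to be held for only $\sqrt n$ steps before it is repeated. We can therefore try many positions briefly and keep those whose counters grow.

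Our rule admits every position with weight 1. Whenever its weighted counter falls below a $1/S$ fraction of the total over all *later* stored positions, a fair coin either deletes it or doubles its weight. The coin is the "Russian roulette" of Monte Carlo simulation. Comparing with the later mass is borrowed from exponential histograms [10], and keeps the list short.

The work lies in bounding the variance. We measure time by the growth of $F_2$, a clock that appears only in the analysis. A stopping argument bounds the variance of each weight by a sum over time scales. At each scale the stream splits into blocks, and a Bessel-type inequality (Lemma 1) bounds the contribution of a block. The length of the blocks cancels against their number, so every scale obeys the same bound.

## 2. NOTATION AND PRELIMINARIES

The stream is $x_1,\dots,x_n$. It is fixed in advance, and $n\ge2$ is known. Throughout, $0<\epsilon<1$. To *$\epsilon$-approximate* a quantity is to output it within a factor $1\pm\epsilon$ with probability at least $2/3$.

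A *similarity* is a symmetric function $K$ with values in $[0,1]$ and $K(x,x)=1$. A *kernel* is a positive semidefinite similarity. Equality is a kernel. An algorithm is *black-box* if it handles elements only by copying them into slots and evaluating $K$ on elements it holds, including the current one. We count stored elements. Our algorithms keep $O(1)$ numbers per element, and for equality the stored numbers are integers of $O(\log n)$ bits.

Write $K_{ij}=K(x_i,x_j)$, and $K(A)=\sum_{i,j\in A}K_{ij}$ for $A\subseteq[n]$. Define

$$D(y)=\sum_jK(x_j,y),\qquad D_i=D(x_i),\qquad F_k=\sum_iD_i^{k-1}.$$

The *forward density* of position $i$ at time $t\ge i$ is $R_i(t)=\sum_{j=i}^tK_{ij}$, and $R_i=R_i(n)$. For a nonnegative vector $c\in\mathbb R^n$, put

$$\|c\|_K=\max_{\emptyset\ne A\subseteq[n]}\frac{\sum_{i\in A}c_i}{\sqrt{K(A)}}.$$

This quantity is monotone in $c$. Our first lemma holds for every similarity.

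**LEMMA 1.** *Let $I\subseteq[n]$, and for $i\in I$ let $\rho_i=\sum_{j\in I,\,j\ge i}K_{ij}$. For every $c\ge0$,*

$$\sum_{i\in I}\frac{c_i^2}{\rho_i}\le(1+4\ln n)\,\|c\|_K^2 .$$

PROOF. Scale so that $\|c\|_K=1$. Singletons give $c_i\le1$, and $\rho_i\ge1$, so $z_i=c_i/\rho_i$ lies in $[0,1]$. For $\lambda>0$ let $A_\lambda=\{i\in I:z_i\ge\lambda\}$ and $\mu_\lambda=\sum_{i\in A_\lambda}\rho_i$. Charging each pair to its earlier member gives $K(A_\lambda)\le2\mu_\lambda$. Hence

$$\lambda\mu_\lambda\le\sum_{i\in A_\lambda}c_i\le\sqrt{2\mu_\lambda},$$

so $\mu_\lambda\le2/\lambda^2$. Also $\mu_\lambda\le n^2$. Therefore

$$\sum_{i\in I}\rho_iz_i^2=\int_0^12\lambda\mu_\lambda\,d\lambda\le\int_0^{1/n}2\lambda n^2\,d\lambda+\int_{1/n}^1\frac4\lambda\,d\lambda=1+4\ln n.\qquad\square$$

**LEMMA 2.** *Let $K$ be a kernel.*

*(a) If $b\ge0$ and $0\le c_i\le\sum_jK_{ij}b_j$ for all $i$, then $\|c\|_K^2\le\sum_jb_j^2D_j$.*

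*(b) If $c_i=K(x_i,y)$ for some point $y$, then $\|c\|_K\le1$.*

PROOF. Write $K_{ij}=\langle\phi_i,\phi_j\rangle$, so that $K(A)=\|\sum_{i\in A}\phi_i\|^2$. By Cauchy–Schwarz, if $c_i\le\langle\phi_i,v\rangle$ for all $i$, then $\|c\|_K\le\|v\|$. For (b), let $v$ be the unit vector representing $y$. For (a), let $v=\sum_jb_j\phi_j$. Then

$$\|v\|^2\le\sum_{i,j}K_{ij}\frac{b_i^2+b_j^2}2=\sum_jb_j^2D_j.\qquad\square$$

## 3. THE ALGORITHM

### 3.1 The Sampler

The sampler has a parameter $S\ge1$. It keeps a list of entries, each holding a position $i$, the element $x_i$, a weight $w_i$ and the counter $R_i(t)$.

> **Roulette**$(S)$. For $t=1,\dots,n$:
>
> 1. Append an entry for $x_t$ with weight 1 and counter 0.
> 2. Add $K(x_i,x_t)$ to the counter of every entry $i$, including the new one.
> 3. Set $\sigma=0$. For each entry $i$, from newest to oldest:
>    - While $i$ is in the list, $w_i<n$ and $S\,w_iR_i(t)<\sigma$, toss a fair coin. On heads, double $w_i$. On tails, delete the entry.
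>    - If the entry remains, add $w_iR_i(t)$ to $\sigma$.

In the analysis, a position has weight 1 before it arrives and weight 0 after it is deleted. Let $w_i(t)$ be its weight at the end of step $t$. Put

$$L=\lceil\log_2n\rceil,\qquad\Gamma=8L^2(1+4\ln n)=O(\log^3n).$$

All our upper bounds come from the following theorem.

**THEOREM 3.** *Let $K$ be any similarity.*

*(a) With probability at least $1-\delta$, the list never has more than $O(S\log n+\log(1/\delta))$ entries.*

*(b) Let $a_{it}\ge0$ be numbers that may depend on the stream but not on the coins, and let $c_i=\sum_ta_{it}$. Then $Y=\sum_{i,t}a_{it}w_i(t)$ satisfies*

$$\mathbf E[Y]=\sum_ic_i,\qquad\mathrm{Var}[Y]\le\frac{\Gamma F_2}S\,\|c\|_K^2.$$

Except in Section 3.4, we need only the case $Y=\sum_ic_iw_i(n)$. For a worst-case space bound, we abort when the list exceeds the bound in (a). This adds $\delta$ to the failure probability. Means and variances always refer to the run without aborting.

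### 3.2 Analysis

**LEMMA 4.** *Part (a) of Theorem 3 holds.*

PROOF. Weights are below $2n$ and counters are at most $n$, so $\sigma\le2n^3$. In step 3 the newest entry is not tossed, and it sets $\sigma=1$. Every other entry that remains with $w_i<n$ multiplies $\sigma$ by at least $1+1/S$. So at most $1+2S\ln(2n^3)$ entries of weight below $n$ remain after each step.

Give every position its own sequence of coins. Its weight can become $n$ or more only if its first $L$ coins are heads, which has probability at most $1/n$. The probability that this holds for $u$ or more positions is at most $\binom nu n^{-u}\le1/u!$. $\square$

For part (b), view the run as a sequence of at most $nL$ tosses. The earlier outcomes determine which entry is tossed next, and in which step. A toss changes one weight $w_i$ by $\pm w_i$ with equal probability. So every $w_i$ is a bounded martingale, and so is every product $w_iw_j$ with $i\ne j$. In particular, at any stopping time,

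$$\mathbf E[w_i]=1\quad\text{and}\quad\mathbf E[w_iw_j]=1\quad(i\ne j).\tag{1}$$

Let $v_i=\mathrm{Var}[w_i(n)]$. Martingale differences are orthogonal, so

$$v_i=\mathbf E\Big[\sum_{\text{tosses of }i}(\text{weight of $i$ before the toss})^2\Big].\tag{2}$$

**LEMMA 5.** *In Theorem 3(b), $\mathbf E[Y]=\sum_ic_i$ and $\mathrm{Var}[Y]\le\sum_ic_i^2v_i$.*

PROOF. The mean follows from (1). Let $\Delta_{it}=w_i(t)-w_i(t-1)$. It is the sum of the changes made by the tosses of $i$ during step $t$. Each toss belongs to exactly one pair $(i,t)$, and that pair is known before the toss. Hence the $\Delta_{it}$ are pairwise orthogonal, and $\sum_t\mathbf E[\Delta_{it}^2]=v_i$. Finally,

$$Y-\mathbf E[Y]=\sum_{i,t}\Delta_{it}\sum_{t'\ge t}a_{it'},$$

and each inner sum lies in $[0,c_i]$. $\square$

We now define the clock

$$G(t)=\sum_{j\le t}R_j(t),\qquad G=G(n).$$

It increases by at least 1 in each step, and it satisfies $G\le F_2$ and $G<n^2$. Since counters never decrease,

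$$\sum_{j=i+1}^tR_j(t)\le G(t)-G(i)\qquad(i\le t).\tag{3}$$

A *scale* is an integer $r\ge0$ with $2^r\le G$. There are at most $2L$ scales. At scale $r$, group the positions into *blocks* according to the value of $\lfloor G(i)/2^r\rfloor$. The blocks are intervals, and there are at most $2G/2^r$ of them. If $I$ is the block containing $i$, let

$$\rho_{i,r}=\sum_{j\in I,\,j\ge i}K_{ij}.$$

None of these objects depends on the coins.

**LEMMA 6.** *For every position $i$,*

$$v_i\le\frac LS\sum_{\text{scales }r}\frac{2^{r+1}}{\rho_{i,r}}.$$

PROOF. Entry $i$ is tossed at most once at each of the weights $2^0,\dots,2^{L-1}$, and only in steps $t>i$. Fix $a\in\{0,\dots,L-1\}$ and a scale $r$. Let $\mathcal E$ be the event that $i$ is tossed at weight $2^a$ in a step $t$ with

$$2^r\le G(t)-G(i)<2^{r+1}.$$

Every toss of $i$ corresponds to exactly one such pair $(a,r)$. By (2), it suffices to prove $4^a\Pr[\mathcal E]\le2^{r+1}/(S\rho_{i,r})$.

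Stop the run just before this toss, or at the end if the toss never happens. This is a stopping time. Let $w_j$ denote the weights at that time. Let $t^+$ be the last step with $G(t^+)-G(i)<2^{r+1}$, which is not random.

Suppose $\mathcal E$ occurs. Then $t\le t^+$, so

$$\sigma=\sum_{j=i+1}^tw_jR_j(t)\le\sum_{j=i+1}^{t^+}w_jR_j(t^+).$$

Also, $t$ lies in a later block than $i$ at scale $r$, so $R_i(t)\ge\rho_{i,r}$. The toss takes place only if $w_i<\sigma/(SR_i(t))$. Multiplying this by $w_i=2^a$ gives

$$4^a\,\mathbf 1_{\mathcal E}\le\frac1{S\rho_{i,r}}\sum_{j=i+1}^{t^+}w_iw_jR_j(t^+).$$

The inequality also holds when $\mathcal E$ fails, because its right side is nonnegative. By (1) and (3), the sum has expectation at most $G(t^+)-G(i)<2^{r+1}$. $\square$

PROOF OF THEOREM 3. It remains to bound $\sum_ic_i^2v_i$. Apply Lemma 6, and then apply Lemma 1 to each block:

$$\begin{aligned}
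\sum_ic_i^2v_i&\le\frac LS\sum_r2^{r+1}\sum_{\text{blocks }I}\ \sum_{i\in I}\frac{c_i^2}{\rho_{i,r}}\\
&\le\frac LS\sum_r2^{r+1}\cdot\frac{2G}{2^r}\,(1+4\ln n)\|c\|_K^2\\
&\le\frac{\Gamma F_2}S\|c\|_K^2.\qquad\square
\end{aligned}$$

### 3.3 The 1-pass Algorithms

At the end of the stream, the list determines

$$Y_k=\sum_iw_i(n)\left(R_i^k-(R_i-1)^k\right).$$

**THEOREM 7.** *Let $K$ be equality, and suppose the stream has at most $m$ distinct items. For every real $k\ge2$,*

$$\mathbf E[Y_k]=F_k,\qquad\mathrm{Var}[Y_k]\le\frac{k^2\Gamma}S\,F_2F_{2k-2}\le\frac{k^2\Gamma\,m^{1-2/k}}S\,F_k^2.$$

*Hence a 1-pass black-box algorithm $\epsilon$-approximates $F_k$ while storing $O(k^2\epsilon^{-2}m^{1-2/k}\log^4n)$ elements.*

PROOF. Let $c_i=R_i^k-(R_i-1)^k$. Over the occurrences of an item $u$, the value $R_i$ runs through $f_u,\dots,1$. These terms telescope to $f_u^k$, so $\sum_ic_i=F_k$.

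Equal elements have equal densities, so

$$c_i\le kD_i^{k-1}=\sum_jK_{ij}\,kD_j^{k-2}.$$

By Lemma 2(a), $\|c\|_K^2\le k^2\sum_jD_j^{2k-3}=k^2F_{2k-2}$. Theorem 3 now gives the first variance bound. The second follows from Hölder's inequality $F_2\le m^{1-2/k}F_k^{2/k}$, together with $F_{2k-2}\le F_k^{2-2/k}$, which holds because $2k-2\ge k$.

Take $S=4k^2\Gamma m^{1-2/k}/\epsilon^2$ and $\delta=1/12$, and apply Chebyshev's inequality. $\square$

The theorem has a consequence in the ordinary model too. Suppose a vector $f\in\mathbb N^m$ receives both increments and operations "swap $f_u$ and $f_v$". A hashed sketch cannot carry out a swap without knowing the two frequencies. Roulette simply exchanges the names $u$ and $v$ in its list. It then behaves exactly as on the insertion-only stream in which each element carries its final name. So $\tilde O(\epsilon^{-2}m^{1-2/k})$ bits still suffice.

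**THEOREM 8.** *Let $K$ be a kernel. Then $\mathbf E[Y_2]=F_2$ and $\mathrm{Var}[Y_2]\le4\Gamma F_2^2/S$. For each fixed point $y$, the estimate $\sum_iw_i(n)K(x_i,y)$ has mean $D(y)$ and variance at most $\Gamma F_2/S$.*

*In particular, a 1-pass black-box algorithm $\epsilon$-approximates $F_2$ while storing $O(\epsilon^{-2}\log^4n)$ points.*

PROOF. The coefficients of $Y_2$ are $c_i=2R_i-1$. They sum to $F_2$ and satisfy $c_i\le2\sum_jK_{ij}$. So $\|c\|_K^2\le4F_2$ by Lemma 2(a). The point query is covered by Lemma 2(b). Apply Theorem 3, with $S=16\Gamma/\epsilon^2$ for the last statement. $\square$

Theorem 3 does not require semidefiniteness, and the triangle inequality can take its place. For a stream in a metric space, let

$$P(r)=|\{(i,j)\in[n]^2:d(x_i,x_j)\le r\}|.$$

**THEOREM 9.** *Given $r$ and a distance oracle, one pass and $O(\epsilon^{-2}\log^4n)$ stored points suffice to estimate $P(r)$ within $\epsilon P(2r)$, with probability at least $2/3$. For every $\gamma\in[1,2)$, error $P(\gamma r)/10$ requires $\Omega(n)$ bits in one pass, in some metric space of $O(n^2)$ points.*

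PROOF. Run Roulette with $K(x,y)=\mathbf 1[d(x,y)\le2r]$, so that $F_2=P(2r)$. Let each entry $i$ also count the number $Q_i$ of positions $j\ge i$ with $d(x_i,x_j)\le r$. Output $\sum_iw_i(n)(2Q_i-1)$, whose mean is $P(r)$.

Let $N_i$ be the number of all positions within distance $r$ of $x_i$. We claim that $\|N\|_K^2\le F_2$. Since $2Q_i-1\le2N_i$, the variance is then at most $4\Gamma P(2r)^2/S$, and the upper bound follows.

Fix $A\subseteq[n]$. Let $E$ be the set of pairs $(i,j)\in A\times[n]$ at distance at most $r$, so $|E|=\sum_{i\in A}N_i$. Let $a_j$ be the number of pairs in $E$ with second member $j$. For $(i,j)\in E$, the triangle inequality gives

$$a_j\le\sum_{i'\in A}K_{ii'}\qquad\text{and}\qquad N_i\le D_j.$$

Each $i\in A$ is the first member of $N_i$ pairs, and each $j$ is the second member of $a_j$ pairs. By Cauchy–Schwarz,

$$|E|^2\le\Big(\sum_{(i,j)\in E}\frac{a_j}{N_i}\Big)\Big(\sum_{(i,j)\in E}\frac{N_i}{a_j}\Big)\le K(A)\,F_2.$$

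This proves the claim.

The lower bound uses the familiar star instance. In the indexing problem, Alice has $z\in\{0,1\}^q$, Bob has $j\in[q]$, and a one-way protocol for $z_j$ needs $\Omega(q)$ bits [14]. Take points $u_{a,0},u_{a,1},v_{a,l}$ for $a,l\in[q]$. Set $d(u_{a,1},v_{a,l})=1$, and set all other distances between distinct points to 2. Alice streams $u_{a,z_a}$ for all $a$, and Bob streams $v_{j,l}$ for all $l$. Then $P(\gamma)=P(1)=2q+2qz_j$, so the estimate for $r=1$ reveals $z_j$. $\square$

### 3.4 A 2-pass Algorithm for Kernels

For a general kernel and $k>2$, the coefficients of $Y_k$ no longer telescope. We treat points of high density by point queries, and the rest by importance sampling.

**THEOREM 10.** *Fix a real $k>2$. For every kernel, a 2-pass black-box algorithm $\epsilon$-approximates $F_k$ while storing $O(\epsilon^{-2}n^{1-2/k}\log^5n)$ points.*

Let $C$ be a sufficiently large constant depending on $k$, and put

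$$S=\lceil C\Gamma n^{1-2/k}/\epsilon^2\rceil,\qquad\theta=\sqrt{F_2/n^{1-2/k}},\qquad\eta=\sqrt{\Gamma F_2/S}\le\frac{\epsilon\theta}{\sqrt C}.$$

By the power mean inequality and $F_k\ge n$, we have $F_2/n\le(F_k/n)^{1/(k-1)}\le(F_k/n)^{2/k}$. Equivalently,

$$\theta^k\le F_k.\tag{4}$$

**Heavy positions.** In the first pass, run $O(\log n)$ independent copies of Roulette$(S)$, and take medians of the estimates in Theorem 8. With probability at least $0.99$ we obtain $\hat F_2\in[F_2/2,2F_2]$ and a function $\hat D$ with $|\hat D(x_j)-D_j|\le2\eta$ for all $j$. From now on, fix such an outcome of these copies.

Call $j$ *heavy* if $\hat D(x_j)\ge\sqrt{\hat F_2/n^{1-2/k}}$, and *light* otherwise. A light position has $D_j\le2\theta$. At a heavy position, the error $2\eta$ is at most $3\epsilon\hat D(x_j)/\sqrt C$. In the second pass we add up $\hat D(x_j)^{k-1}$ over the heavy positions. For large $C$, this is within $\epsilon F_k/3$ of their true contribution.

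**Light positions.** Let $B_j=D_j-R_j=\sum_{i<j}K_{ij}$. For light $j$, define

$$b_j=\frac{D_j^{k-1}-R_j^{k-1}}{B_j},\qquad b_j'=R_j^{k-2},$$

with $b_j=0$ if $B_j=0$. For heavy $j$, set $b_j=b'_j=0$. By the mean value theorem, both numbers lie in $[0,kD_j^{k-2}]$. Moreover,

$$\sum_{j\text{ light}}D_j^{k-1}=\sum_jB_jb_j+\sum_jR_jb_j'.\tag{5}$$

Run one more independent copy of Roulette$(S)$ in the first pass. Its weights give unbiased estimates of $B_j$ and $R_j$:

$$\hat B_j=\sum_{i<j}w_i(j)K_{ij},\qquad\hat R_j=\sum_{i\ge j}w_i(n)K_{ij}.$$

The value $\hat B_j$ is available at step $j$ of the first pass. By weighted reservoir sampling, draw $S$ independent positions with probabilities proportional to $\hat B_j$. The second pass computes $B_j$ and $R_j$ exactly for these positions, and hence $b_j$.

The value $\hat R_j$ is available at step $j$ of the second pass. In that pass, draw $S$ independent positions with probabilities proportional to $\hat R_j$. Counting forward from the moment a position is selected gives $R_j$ exactly, and hence $b'_j$.

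Let $(T,\hat T,\beta)$ stand for either $(B,\hat B,b)$ or $(R,\hat R,b')$. We estimate $\sum_jT_j\beta_j$ by

$$Z=\Big(\sum_j\hat T_j\Big)\cdot\frac1S\sum_{\text{sampled }j}\beta_j,$$

with $Z=0$ if every $\hat T_j$ is zero.

**CLAIM 11.** *In each of the two cases, $|Z-\sum_jT_j\beta_j|\le\epsilon F_k/3$ with probability at least $0.9$.*

PROOF. Let $V=\sum_j\beta_j^2D_j$. Only light positions contribute, so $V\le k^2(2\theta)^{k-2}F_k$. By (4),

$$\eta^2V\le\frac{k^22^{k-2}}C\,\epsilon^2F_k^2.\tag{6}$$

The sum $Z_0=\sum_j\hat T_j\beta_j$ has the form required by Theorem 3(b), with $c_i\le\sum_jK_{ij}\beta_j$. Its mean is $\sum_jT_j\beta_j$. By Lemma 2(a), its variance is at most $\eta^2V$.

Conditioned on the run of Roulette, $Z$ has mean $Z_0$ and variance at most

$$\frac1S\Big(\sum_j\hat T_j\Big)\Big(\sum_j\hat T_j\beta_j^2\Big).$$

The two sums have expectations at most $F_2$ and $V$. By Markov's inequality, with probability at least $0.98$ the conditional variance is at most $10^4F_2V/S\le10^4\eta^2V$. For large $C$, the claim follows from (6) by applying Chebyshev's inequality to $Z_0$ and then to $Z-Z_0$. $\square$

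PROOF OF THEOREM 10. Add the estimate for the heavy positions to the estimates of the two sums in (5). With probability at least $0.79$, the total error is at most $\epsilon F_k$. We store $2S$ samples and $O(\log n)$ lists. By Theorem 3(a), all the lists have $O(S\log n)$ entries with probability at least $0.99$. $\square$

### 3.5 What Equality Tests Cannot Do

In this section $K$ is equality and $k\ge2$ is fixed. Memory other than the slots may be unlimited.

**PROPOSITION 12.** *A 1-pass black-box algorithm that $\frac14$-approximates $F_k$ on streams of $n$ insertions and deletions needs $\Omega(n)$ slots, even if frequencies never become negative.*

PROOF. Insert distinct items $a_1,\dots,a_q$, and then distinct items $b_1,\dots,b_q$. Choose $J\in[q]$ uniformly, and delete all $a_i,b_i$ with $i\ne J$. In the first case all $2q$ items are distinct, and $F_k=2$. In the second case the only coincidence is $b_J=a_J$, and $F_k=2^k\ge4$. The algorithm must tell the cases apart.

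Suppose it has $s$ slots. After $q$ steps it holds $a_J$ with probability at most $s/q$. If it does not, every later test has the same answer in both cases. Hence $s/q\ge1/3$. $\square$

**PROPOSITION 13.** *A black-box algorithm that $\frac14$-approximates $F_k$ on all insertion-only streams of length $n$ makes $\Omega(n^{2-2/k})$ equality tests in the worst case, whatever its space.*

PROOF. A stream of distinct items has $F_k=n$. Making a uniformly random set of $t=\lceil(2n)^{1/k}\rceil$ positions equal raises $F_k$ to at least $2n$. Suppose the algorithm makes at most $q$ tests, and fix its coins. The two runs agree unless some pair tested in the first run lies inside the random set. This has probability at most $qt^2/n^2$, so $q\ge n^2/(3t^2)$. $\square$

Roulette makes one test per stored entry at each step. So for $m=n$ and constant $\epsilon$, the algorithm of Theorem 7 is optimal up to logarithmic factors in its number of tests as well as its space.
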